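# The memory needed for exact $K$-means clustering of smoothed data in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for $K$-means on massive data replace the dataset by a few weighted representatives and return an approximate or locally optimal solution. We ask how much memory is needed to lose nothing at all. The number of clusters $K\ge2$ and the dimension $d$ are fixed, the data are read in sequential passes, and computing time is not charged. We give a deterministic algorithm that returns a globally optimal clustering of every dataset of $n$ points in $O(\log n)$ passes. Up to polylogarithmic factors it stores $\kappa^{2d/(d+3)}$ representatives, where $\kappa$ is a condition number of the dataset that need not be known. If the points are independent, with arbitrary bounded densities on the unit cube, then $\kappa\le\sqrt n\,\mathrm{polylog}\,n$ with probability $1-o(1)$. Hence $n^{d/(d+3)}\,\mathrm{polylog}\,n$ bits suffice, with no assumption of cluster separation or of smooth densities. For every $K\ge 2$ and $d$ we prove an unconditional lower bound in the same model. It matches up to polylogarithmic factors for any polylogarithmic number of passes. On worst-case inputs, the product of passes and memory must be $\Omega(n)$, even for two clusters on a line.

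## 1 Introduction

A dataset that does not fit in memory is usually clustered through a small weighted summary, and some loss of quality is accepted in return. In this article we determine how small the memory can be when every instance must end up in its optimal cluster.

### 1.1 $K$-means Problem

For a dataset $D=\{x_1,\dots,x_n\}$ in $\mathbb R^d$ and centroids $C=(c_1,\dots,c_K)$, let

$$f_C(x)=\min_j\|x-c_j\|^2,\qquad E^D(C)=\sum_{x\in D}f_C(x),\qquad OPT=\min_C E^D(C).$$

The tuple $C$ **induces** the partition that sends each instance to its nearest centroid, with ties broken by index. We write $\mathcal P^*=\{P_1^*,\dots,P_K^*\}$ for an optimal partition and $C^*$ for its centers of mass. We set $n_j=|P_j^*|$ and $\Delta_{jl}=\|c_j^*-c_l^*\|$. We assume $OPT>0$, since otherwise $D$ has at most $K$ distinct points.

An algorithm reads $D$ in **passes**, in an order that it does not control. Its **memory** is the state that it carries from one instance to the next. Computation on this state is free.

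Throughout, $K\ge2$ and $d\ge1$ are fixed, and constants may depend on them. The notation $\tilde O$ also hides powers of $\log n$.

### 1.2 Clustering with a reduced set of points

#### 1.2.1 Exact algorithms and coresets

With the entire dataset in memory, the problem can be solved with $O(n^{Kd+1})$ operations [2]. Bai, Fomin and Xu [3] recently lowered the exponent in the plane and proved parameterized hardness for $d\ge3$.

With little memory, the standard tool is an $\varepsilon$-coreset [4, 5]. See [6] for low dimensions and [7] for distributed data. A coreset gives a $(1+\varepsilon)$-approximation. This identifies the optimal partition only if $\varepsilon$ is below the relative gap to the second best partition.

Exact algorithms with few passes and sublinear memory are known for selection [8] and for low-dimensional linear programming [9]. They rely on order or convexity. We know of no such result for $K$-means without a separation assumption.

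#### 1.2.2 Boundary Weighted $K$-means

Capó, Pérez and Lozano [1] divide $D$ into **blocks** and keep the size $|P|$ and the center of mass $\overline P$ of each one. For a partition $\mathcal P$, they apply Lloyd's algorithm to the weighted error

$$E^{\mathcal P}(C)=\sum_{P\in\mathcal P}|P|\,f_C(\overline P).$$

A block is **well assigned** if all its instances have the same nearest centroid. Replacing such a block by its center of mass changes the error only by a constant. Their algorithm, BW$K$M, therefore refines only the blocks on the cluster boundaries. If it reaches a partition whose blocks are all well assigned, it has found a fixed point of Lloyd's algorithm on $D$.

### 1.3 Motivation and contribution

BW$K$M suggests that summaries refined along the boundary could solve the problem exactly. Three obstacles stand in the way.

- **Problem 1.** *The size of the summary is not controlled.* No sublinear bound on the number of representatives is given in [1].
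- **Problem 2.** *A fixed point need not be optimal.* Refining one boundary says nothing about distant solutions.
- **Problem 3.** *Many solutions can be almost optimal.* For data spread uniformly over a disc, every instance lies on the boundary of an almost optimal clustering.

We measure Problem 3 with the weighted error of the optimal partition.

**Definition 1 (Condition number).** $\kappa(D)$ is the least $\kappa\ge1$ such that

$$E^{\mathcal P^*}(C)\le\kappa\,\bigl(E^D(C)-OPT\bigr)\quad\text{for all }C. \tag{1}$$

If there is no such $\kappa$, for example when there are two optimal sets of centroids, then $\kappa(D)=\infty$.

For the population error, quadratic growth of this kind is usually obtained from a curvature or margin assumption [10, 11]. We assume neither. Our contribution consists of three tasks.

- **Task 1.** Solve every dataset exactly in $O(\log n)$ passes with $\tilde O(\kappa^{2d/(d+3)})$ representatives (Theorem 1).
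- **Task 2.** Show that independent instances with bounded densities have $\kappa=\tilde O(\sqrt n)$ with probability $1-o(1)$, so that $\tilde O(n^{d/(d+3)})$ bits suffice (Theorems 2 and 3).
- **Task 3.** Show that no algorithm with polylogarithmically many passes achieves a smaller exponent in that model (Theorem 4).

Several ingredients come from earlier work. The exact treatment of well assigned blocks is from [1], and the test for possible labels is the triangle inequality bound of Elkan [12]. Lemma 2 adapts the approximation of zonoids by Bourgain and Lindenstrauss [13] and Matoušek [14], which is the origin of the exponent $2d/(d+3)$. Li, Lin and Woodruff [15] gave a streaming version of that construction, with lower bounds for sketches that evaluate norms. Repeating a crude sketch to reach high accuracy is known for convex problems [16]. Theorem 2 is related to the stability result of Rakhlin and Caponnetto [17] and to the isolation arguments of Beier and Vöcking [18].

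Section 2 describes the algorithm. Section 3 treats smoothed data and the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2 Exact Boundary $K$-means algorithm

The algorithm maintains a region of centroid tuples that is guaranteed to contain $C^*$, and shrinks it until the region fixes the partition. We use the constants

$$\theta=\frac1{144\,d^2K},\qquad H=2dK(1+\ln n).$$

### 2.1 The boundary of an optimal clustering is thin

Optimality forces a narrow empty margin between clusters [19]. The next result bounds the content of wider margins, for every dataset.

**Lemma 1.**

(a) Let $j\ne l$ and $0<r\le\Delta_{jl}/(6d)$, and let $B=\{x\in P_j^*:\|x-c_l^*\|-\|x-c_j^*\|\le r\}$. Then

$$\sum_{x\in B}\|x-c_l^*\|\le18d^2r\min(n_j,n_l),\qquad |B|\le\frac{36d^2r}{\Delta_{jl}}\min(n_j,n_l).$$

(b) If $\|c_j-c_j^*\|\le\theta\Delta_{jl}$ for all $j\neq l$, then the $j$-th cluster induced by $C$ has between $n_j/2$ and $2n_j$ instances.

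(c) If $\|c_j-c_j^*\|\le\theta\Delta_{jl}/n$ for all $j\ne l$, then $C$ induces $\mathcal P^*$.

### 2.2 Summaries of blocks that are not well assigned

Suppose that every instance of a block $P$ has a nearest centroid with index in $J$. Fix $l_0\in J$. The functions $g_l(x)=\|x-c_{l_0}\|^2-\|x-c_l\|^2$ are affine, and

$$\sum_{x\in P}f_C(x)=\sum_{x\in P}\|x-\overline P\|^2+|P|\,\|\overline P-c_{l_0}\|^2-\sum_{x\in P}\max_{l\in J}g_l(x). \tag{2}$$

The first two terms are known exactly from the count, the sum and the sum of squared norms of the block. Only the last term, which is due to misassignment, has to be approximated.

**Lemma 2.** Let $0<\gamma\le 1$. One deterministic pass over a block $P$ of at most $n$ instances, storing $\tilde O(\gamma^{-2d/(d+3)})$ weighted instances, produces a weighted subset $(S,w)$ such that

$$\Bigl|\sum_{x\in P}\max_lg_l(x)-\sum_{x\in S}w(x)\max_lg_l(x)\Bigr|\le\gamma\sum_{x\in P}\sum_l|g_l(x)|$$

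for all affine functions $g_1,\dots,g_K$. Each weight has $O(\log^2n)$ bits.

Since $g_{l_0}=0$, we can apply this to (2) after padding the list $(g_l)_{l\in J}$ with zero functions.

### 2.3 Initial region

The first blocks are rings around a rough solution $A$, as in [4, 5]. They allow us to compare all solutions at once, which deals with Problem 2.

**Lemma 3.** Given $K$ centroids $A$ and $0<\gamma\le1/10$, two passes with $\tilde O(\gamma^{-2d/(d+3)})$ representatives determine a set of tuples $\mathrm{Global}(A,\gamma)$ with two properties:

- It contains every $C$ with $E^D(C)\le(1+\gamma/2)\,OPT$.
- Each of its members satisfies $E^D(C)\le OPT+10\gamma E^D(A)$.

### 2.4 Construction of the sequence of smaller regions

Given estimates $w_j$ of the cluster sizes, a tuple $Z$ and a radius $\rho$, define

$$r_j=\rho/\sqrt{w_j},\qquad T(Z,\rho)=\{C:\|c_j-z_j\|\le r_j\text{ for all }j\}.$$

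The algorithm maintains the invariant

$$C^*\in T(Z,\rho),\qquad n_j/2\le w_j\le2n_j,\qquad r_j\le\theta\Delta_{jl}\quad(j\ne l). \tag{3}$$

The possible labels of an instance are

$$J(x)=\{l:\|x-z_l\|-r_l\le\|x-z_j\|+r_j\text{ for all }j\}.$$

We form one block for each value of $J(x)$. The blocks with a single label are well assigned throughout the region.

For the other blocks, the functions $g_l$ are of order $\rho$. By Lemma 1, the amount of data in these blocks is also proportional to $\rho$. A summary of fixed size therefore becomes quadratically more accurate as the region shrinks.

**Lemma 4.** Under (3), one pass with $\tilde O(\gamma^{-2d/(d+3)})$ representatives determines a set $\mathrm{Local}(Z,\rho,\gamma)\subseteq T(Z,\rho)$. It contains $C^*$, and each of its members satisfies $E^D(C)\le OPT+4\gamma\rho^2$.

---

**Algorithm 1: Exact Boundary $K$-means**

**Input:** Dataset $D$, number of clusters $K$, integer $b\in[2,n]$.
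**Output:** Optimal centroids.

`Step 1:` Choose $K$ centroids $A$ by farthest-point traversal [20], and set $\gamma=1/(20b)$. Repeat $\lceil\log_b4n\rceil$ times: replace $A$ by a member of $\mathrm{Global}(A,\gamma)$.

`Step 2:` Set $\rho=\rho_0=\frac\theta8\sqrt{E^D(A)/H}$. Compute $\mathcal S=\mathrm{Global}(A,\gamma)$, pick $Z\in\mathcal S$, and count the sizes $w_j$ of the clusters that it induces. Test whether

- (i) all $w_j$ are positive, and $r_j\le\frac\theta2\|z_j-z_l\|$ for all $j\ne l$;
- (ii) every member of $\mathcal S$ has a relabeling in $T(Z,\rho)$.

If the test fails, divide $\gamma$ by $b$ and repeat `Step 2`.

**while** $\rho>\rho_0/n$ **do**

> `Step 3:` Compute $\mathcal S=\mathrm{Local}(Z,\rho,\gamma)$.
>
> `Step 4:` If $\mathcal S\subseteq T(Z',\rho/b)$ for some $Z'$, replace $(Z,\rho)$ by $(Z',\rho/b)$. Otherwise divide $\gamma$ by $b$.

**return** the centers of mass of the partition induced by $Z$.

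If $\gamma$ ever falls below $n^{-2}$, store $D$ and solve it directly.

---

**Theorem 1.** For every dataset $D$, Algorithm 1 returns optimal centroids after $O(\log n/\log b)$ passes. It stores

$$\tilde O\bigl(\min\{n,\ b^6\kappa(D)^{2d/(d+3)}\}\bigr)$$

weighted instances and $\tilde O(1)$ other numbers. If the coordinates are integers of $O(\log n)$ bits, it can be run with $\tilde O(1)$ bits per stored number.

Correctness does not depend on $\kappa$. The tests in `Step 2` and `Step 4` never exclude the optimum, so poor conditioning only makes the algorithm use more memory.

## 3 Memory on smoothed data

We use the bounded-density model of smoothed analysis; compare [18].

**Definition 2.** A dataset is **$\phi$-smoothed** if its instances are independent and each $x_i$ has a density on $[0,1]^d$ bounded by $\phi$. The densities are otherwise arbitrary, may depend on $i$ and $n$, and are unknown to the algorithm.

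The model includes samples from any bounded density on the cube. After truncating and rescaling, it includes Gaussian perturbations of arbitrary points of the cube. The expected error may have a continuum of minimizers.

**Theorem 2.** Let $D$ be $\phi$-smoothed, with $\phi$ at most a fixed power of $\log n$. Then $\kappa(D)=\tilde O(\sqrt n)$ with probability $1-O(1/\log n)$.

To count bits on real inputs, we say that an algorithm **succeeds** if it outputs centroids that induce an optimal partition of $D$.

**Theorem 3.** Under the assumptions of Theorem 2, a deterministic algorithm succeeds with probability $1-O(1/\log n)$ using $O(\log n)$ passes and $\tilde O(n^{d/(d+3)})$ bits. For each fixed $\varepsilon\in(0,1)$, the same holds with $O(1/\varepsilon)$ passes and $\tilde O(n^{d/(d+3)+\varepsilon})$ bits.

The lower bound applies to all algorithms, whether or not they use representatives.

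**Theorem 4.** Consider a randomized algorithm with $p$ passes and $s$ bits of memory.

(a) For all $K\ge2$ and $d\ge1$ there is a constant $\phi$ with the following property. If the algorithm succeeds with probability at least $2/3$ for every choice of densities bounded by $\phi$, then

$$ps=\Omega\bigl((n/\log^2n)^{d/(d+3)}\bigr).$$

(b) Let $K=2$, $d=1$ and $n$ be even. If the algorithm succeeds with probability at least $2/3$ on every dataset with $O(\log n)$-bit coordinates, then $ps=\Omega(n)$.

With polylogarithmically many passes, and up to polylogarithmic factors, the memory needed on smoothed data is thus $n^{1/4}$ on the line, $n^{2/5}$ in the plane and $n^{1/2}$ in three dimensions. The exponent of $\kappa$ in Theorem 1 is optimal as well, since a smaller one would improve Theorem 3.

## 4 Conclusions

For fixed $K$ and $d$, summaries concentrated on the cluster boundaries can recover the global optimum. The memory that they need is bounded in terms of one condition number. For independent instances with bounded densities this gives the exponent $d/(d+3)$, and no method with polylogarithmically many passes does better.

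These results concern memory and passes. We have not bounded the running time, and the hidden constants grow quickly with $K$ and $d$. The lower bound uses instances that are not identically distributed, so it does not cover independent samples from one density read in the order drawn. The best trade-off for a given constant number of passes also remains open.

## Appendix

### A.1 Structure of an optimal clustering

The first result shows that optimal centroids cannot be too close to each other.

**Lemma A.1.**

(a) Any $K-1$ centroids have error at least $(1+1/H)\,OPT$.

(b) $n_j\Delta_{jl}^2\ge OPT/H$ for all $j\ne l$.

(c) Suppose that $\mathrm{dist}(c_j^*,C)<\Delta_{jl}/2$ for all $j\ne l$, which holds if $E^{\mathcal P^*}(C)<OPT/(4H)$. Then $C$ can be relabeled so that $c_j$ is nearest to $c_j^*$ for every $j$. With these labels, $E^{\mathcal P^*}(C)=\sum_jn_j\|c_j-c_j^*\|^2$.

*Proof.* An optimal clustering with $K-1$ centroids has a cluster $P$ of error at least $OPT/K$. For some signed coordinate vector $e$, the positive values $t_1\ge t_2\ge\cdots$ of $\langle x-\overline P,e\rangle$ on $P$ satisfy $\sum t_i^2\ge OPT/(2dK)$. Since $\sum_{i\le n}1/i\le1+\ln n$, some $i$ has $it_i^2\ge OPT/H$. An extra centroid at $\overline P+t_ie$ saves at least $t_i^2$ on each of $i$ instances. This proves (a).

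Deleting $c_j^*$ and sending its cluster to $c_l^*$ costs $n_j\Delta_{jl}^2$, so (b) follows from (a). In (c), the triangle inequality shows that distinct optimal centroids have distinct nearest members of $C$. ∎

*Proof of Lemma 1.* For $x\in B$, put $s=\|x-c_l^*\|$. Since $c_j^*$ is nearest to $x$, we have $s\ge\Delta_{jl}/2\ge3dr$. Also

$$\|x-c_j^*\|\ge s/2,\qquad s^2-\|x-c_j^*\|^2\le2rs.$$

Let $i\in\{j,l\}$ index the smaller cluster. Consider the $2d$ moves of $c_i^*$ by $t=3\sqrt d\,r$ along a signed coordinate vector. With the labels fixed, each move raises the error by exactly $n_it^2$. By optimality, reassigning instances after a move saves at most $n_it^2$ in total.

For each $x\in B$, some move makes reassigning $x$ from $j$ to $l$ save at least $rs$:

- If $i=l$, the move best aligned with $x-c_l^*$ gives a saving of at least $2ts/\sqrt d-t^2-2rs=4rs-9dr^2\ge rs$.
- If $i=j$, the move best aligned with $c_j^*-x$ gives a saving of at least $ts/\sqrt d-2rs=rs$.

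Summing over the moves gives $r\sum_{x\in B}\|x-c_l^*\|\le2dn_it^2=18d^2r^2n_i$. The bound on $|B|$ follows from $s\ge\Delta_{jl}/2$.

Now suppose that $\|c_j-c_j^*\|\le\tau\theta\Delta_{jl}$ for all $j\neq l$, with $0<\tau\le1$. An instance of $P_j^*$ assigned to $c_l$ belongs to $B$ for $r=2\tau\theta\Delta_{jl}$. There are at most $\tau\min(n_j,n_l)/(2K)$ such instances. Taking $\tau=1$ gives (b), and $\tau=1/n$ gives (c). ∎

### A.2 The summaries

We use the following theorem of Chazelle and Welzl [21]. Any $m$ points of $\mathbb R^d$ can be ordered along a path so that every open halfspace contains exactly one endpoint of at most $O(m^{1-1/d})$ edges. For $d=1$, it suffices to sort them.

*Proof of Lemma 2.* We first show that, for large $m$, a set of $m$ weighted points can be reduced by a constant fraction. The error is at most $\eta(m)\sum_x\sum_lw(x)|g_l(x)|$, where

$$\eta(m)=O\bigl(m^{-(d+3)/(2d)}\sqrt{\log m}\bigr).$$

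*Normalization.* Put $v_x=w(x)(x,1)$, so that $w(x)g_l(x)=\langle\alpha_l,v_x\rangle$ for a vector $\alpha_l$ in the span of the $v_x$. On this span, $N(\alpha)=\sum_x|\langle\alpha,v_x\rangle|$ is a norm. Choose a basis of maximum determinant in its unit ball. Write the $\alpha_l$ in this basis and the $v_x$ in the dual basis, padding with zeros to dimension $d+1$.

Then $\sum_x\|v_x\|_1\le d+1$, and Cramer's rule gives $\|\alpha\|_\infty\le N(\alpha)$. By homogeneity, it suffices to obtain absolute error $\eta(m)$ for all $\alpha_1,\dots,\alpha_K\in[-1,1]^{d+1}$.

*Grouping.* At least half of the vectors have $\|v_x\|_\infty\le2(d+1)/m$. For $\Omega(m)$ of these, the points $v_x/\|v_x\|_\infty$ lie on a common facet of the cube. Identify that facet with $[-1,1]^d$ and order the points along a Chazelle–Welzl path.

Integrating the crossing bound over axis-parallel halfspaces shows that the path has length $O(m^{1-1/d})$. Cut it into runs of $d+2$ consecutive points, and keep the shorter half of the runs. This gives $\Omega(m)$ runs of diameter $O(m^{-1/d})$.

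*Reweighting.* In each of these runs choose a dependence $\sum\lambda_xv_x=0$ with $\max|\lambda_x|=1$, and an independent random sign $\xi$. Multiply each weight of the run by $1+\xi\lambda_x\ge0$. The run contributes the error $\xi Y$, where

$$Y=\sum_x\lambda_x\max_l\langle\alpha_l,v_x\rangle=\sum_x\lambda_x\max_l\langle\alpha_l-\alpha_{l_0},v_x\rangle$$

and $l_0$ is a maximizing index at the first point of the run.

The last maximum is a homogeneous, $O(1)$-Lipschitz function that vanishes at that point. Hence $|Y|=O(m^{-1-1/d})$. Moreover, $Y=0$ unless the run is split by one of the halfspaces $\langle\alpha_l-\alpha_{l'},\cdot\rangle>0$. So only $O(m^{1-1/d})$ runs contribute.

The total error is $O(1)$-Lipschitz in the $\alpha_l$. By Hoeffding's inequality on a net of mesh $m^{-2}$, it is uniformly at most $\eta(m)$ with probability at least $3/4$. In every run, one of the two signs makes a weight zero. So with probability at least $1/2$, at least half of the runs lose a point.

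Some choice of signs therefore has both properties, and we take the first one. Rounding the factors $1+\xi\lambda_x$ to multiples of $m^{-2}$ changes only the constant in $\eta(m)$.

*One pass.* We merge and reduce, as in [4]. Keep at most one set of at most $M$ points on each of $O(\log n)$ levels. When two sets meet on a level, merge them, return to size at most $M$ by $O(1)$ reductions, and move the result up one level.

Because $|g|=\max(g,-g,0)$, each level multiplies the sums $\sum w|g|$ by $1+O(\eta(M))$. The final relative error is thus $O(\eta(M)\log n)$. This is at most $\gamma$ for some $M=\tilde O(\gamma^{-2d/(d+3)})$; if that $M$ exceeds $n$, we store $P$. Each weight is a product of $O(\log n)$ factors of $O(\log n)$ bits. ∎

In the next two proofs, $\hat E(C)$ is the sum of (2) over the blocks, with each last term replaced by its summary. We use Lemma 2 with accuracy a small enough constant times $\gamma$.

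*Proof of Lemma 3.* The first pass computes $E^D(A)$. In the second, we group the instances by their nearest centroid $a_j$ and by the least $i\ge0$ such that $\|x-a_j\|\le s$, where $s=2^i\sqrt{E^D(A)/n}$. There are $O(\log n)$ blocks, and $\sum_P|P|s^2\le5E^D(A)$.

Given $C$ and a block, let $c_{l_0}$ be nearest to $a_j$, at distance $t$. The set $J=\{l:\|c_l-a_j\|\le t+2s\}$ is valid in (2). For $x$ in the block we have $t\le s+\sqrt{f_C(x)}$, so

$$|g_l(x)|\le(t+3s)^2\le2f_C(x)+32s^2\qquad(l\in J).$$

Lemma 2 gives $|\hat E(C)-E^D(C)|\le\gamma(E^D(C)+E^D(A))$ for all $C$. In particular, $|\inf\hat E-OPT|\le\gamma(OPT+E^D(A))$. Define

$$\mathrm{Global}(A,\gamma)=\{C:\hat E(C)\le\inf\hat E+5\gamma E^D(A)\}.$$

If $E^D(C)\le(1+\gamma/2)OPT$, then $\hat E(C)-\inf\hat E\le3\gamma\,OPT+2\gamma E^D(A)$, so $C$ is a member. Every member satisfies $(1-\gamma)(E^D(C)-OPT)\le9\gamma E^D(A)$, which gives the second property. ∎

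*Proof of Lemma 4.* For $C\in T(Z,\rho)$, every nearest centroid of $x$ has its index in $J(x)$. So (2) applies to each block.

Let $x\in P_j^*$ and $l\in J(x)\setminus\{j\}$, and put $r=2(r_j+r_l)$. By (3),

$$\|x-c_l^*\|-\|x-c_j^*\|\le r\le\frac{\Delta_{jl}}{6d},\qquad r^2\min(n_j,n_l)\le32\rho^2.$$

For $C\in T(Z,\rho)$, the distances $\|x-c_l\|$ and $\|x-c_j\|$ differ by at most $2r$, and their sum is at most $3\|x-c_l^*\|$. Their squares thus differ by at most $6r\|x-c_l^*\|$. By Lemma 1(a), the sum of these differences over all such $x$, $j$ and $l$ is $O(\rho^2)$.

Comparing both $c_l$ and $c_{l_0}$ with $c_j$, we obtain $\sum_x\sum_{l\in J(x)}|g_l(x)|=O(\rho^2)$. Lemma 2 gives $|\hat E-E^D|\le\gamma\rho^2$ on $T(Z,\rho)$. Let $\mathrm{Local}(Z,\rho,\gamma)$ consist of the tuples of the region at which $\hat E$ is within $2\gamma\rho^2$ of its minimum over the region. Both properties follow. ∎

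### A.3 Analysis of the algorithm

For each test we show that passing it is always safe, and that it is passed once $\gamma$ is small compared with $1/\kappa$.

*Proof of Theorem 1.*

*Step 1.* The traversal takes $O(K)$ passes. Let $s$ be the largest distance from an instance to $A$. There are $K+1$ instances at mutual distance at least $s$, so $OPT\ge s^2/2$ and $E^D(A)\le2n\,OPT$. Each repetition gives a new error of at most $OPT+E^D(A)/(2b)$. At the end, $E^D(A)\le2\,OPT$.

*Step 2 is safe.* Suppose that the test is passed. Since $C^*\in\mathcal S$, we can label it so that $C^*\in T(Z,\rho_0)$. By (i), $\Delta_{jl}\ge\|z_j-z_l\|/2$, and hence $r_j\le\theta\Delta_{jl}$. Lemma 1(b), applied to $Z$, completes (3).

*Step 2 is passed for small $\gamma$.* Suppose that $20\gamma\kappa\,OPT\le\rho_0^2/8$, which holds once $\gamma$ is below a constant times $1/(\kappa H)$. By Lemma 3 and (1), every $C\in\mathcal S$ has $E^{\mathcal P^*}(C)\le\rho_0^2/8$. Also

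$$\rho_0^2\le\frac{\theta^2OPT}{32H}\le\frac{\theta^2n_j\Delta_{jl}^2}{32}.$$

By Lemma A.1(c), every $C\in\mathcal S$ has a relabeling with $n_j\|c_j-c_j^*\|^2\le\rho_0^2/8$. In particular, $\|c_j-c_j^*\|\le\theta\Delta_{jl}/16$.

Label $C^*$ so that this holds for $Z$ itself. Lemma 1(b) gives $n_j/2\le w_j\le2n_j$. Then $r_j\le\theta\Delta_{jl}/4\le\frac\theta2\|z_j-z_l\|$, which is (i). The triangle inequality gives $w_j\|c_j-z_j\|^2\le\rho_0^2$, which is (ii).

*The loop.* Since $C^*\in\mathcal S$, `Step 4` preserves (3). For $C\in T(Z,\rho)$ we have $\|c_j-c_j^*\|\le2\theta\Delta_{jl}$, so $c_j$ is nearest to $c_j^*$. Lemma 4 and (1) then give

$$w_j\|c_j-c_j^*\|^2\le2E^{\mathcal P^*}(C)\le8\kappa\gamma\rho^2\qquad(C\in\mathcal S).$$

If $\gamma\le1/(32\kappa b^2)$, every $Z'\in T(C^*,\rho/(2b))$ passes the test. When the loop ends, $\|z_j-c_j^*\|\le\theta\Delta_{jl}/n$. By Lemma 1(c), $Z$ induces $\mathcal P^*$.

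*Resources.* Each of $\gamma$ and $\rho$ is divided by $b$ only $O(\log n/\log b)$ times, which bounds the passes. At all times $\gamma=\Omega(1/(b^3\kappa H))$, which bounds the memory. This bound also covers the case in which $D$ is stored, because $\gamma<n^{-2}$ implies $n\le\gamma^{-2d/(d+3)}$.

For integer coordinates of $O(\log n)$ bits we have $OPT\ge1/2$. Restrict $A$, $Z$ and $Z'$ to a sufficiently fine grid of mesh $n^{-O(1)}$ in the bounding box of $D$. The grid tuple nearest to $C^*$ lies in every set $\mathrm{Global}(A,\gamma)$ and every region $T(C^*,\rho/(2b))$ that occurs, so the analysis is unchanged. All stored numbers then have $\tilde O(1)$ bits. ∎

### A.4 Conditioning of smoothed data

The following lemma says that most linear perturbations of a function have quadratic growth at their minimum.

**Lemma A.2.** Let $F$ and $u$ be continuous functions on a compact set, with the values of $u$ in an interval of length $R$. Put $F_s=F-su$, and let $\lambda>0$. Call $s$ *bad* if there are a minimizer $C_s$ of $F_s$ and a point $C$ such that

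$$F_s(C)-F_s(C_s)<(u(C)-u(C_s))^2/\lambda.$$

The bad values of $s$ have outer measure at most $20R/\lambda$.

*Proof.* Put $v=u(C)-u(C_s)\ne0$ and $s'=s+2v/\lambda$. Any minimizer $C_{s'}$ of $F_{s'}$ satisfies

$$-\frac{2v}\lambda\bigl(u(C_{s'})-u(C_s)\bigr)\le F_{s'}(C_{s'})-F_{s'}(C_s)\le F_{s'}(C)-F_{s'}(C_s)<-\frac{v^2}\lambda .$$

Thus $|u(C_{s'})-u(C_s)|>|v|/2=\lambda|s'-s|/4$.

The value of $u$ at minimizers is nondecreasing in $s$. Any disjoint family of the closed intervals with endpoints $s,s'$ therefore has total length at most $4R/\lambda$. The Vitali covering lemma completes the proof. ∎

To prove Theorem 2, we exclude distant competitors by resampling part of the data, and close competitors by Lemma A.2.

*Proof of Theorem 2.* Assume that $n$ is large. Write $\mathrm{gap}(C)=E^D(C)-OPT$, and fix a measurable choice of $C^*$.

*Preliminaries.* The triangle inequality gives $E^{\mathcal P^*}(C)\le2E^D(C)+2\,OPT$. So (1) holds with constant $4H+2$ whenever $\mathrm{gap}(C)\ge OPT/H$.

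For any other $C$, every centroid serves an instance, by Lemma A.1(a), and $E^D(C)\le2nd$. Some centroid is then within $\sqrt{2d}$ of the cube, and consequently all centroids lie in the closed $3\sqrt d$-neighborhood $B$ of the cube. It remains to treat $C\in B^K$.

Let $\bar E(C)=\mathbb E\,E^D(C)$. By Hoeffding's inequality on a net, there is $W=O(\sqrt{n\log n})$ such that

$$\sup_{C\in B^K}|E^D(C)-\bar E(C)|\le W \tag{4}$$

with probability at least $1-1/n$, and the expectation of the supremum is at most $2W$. Call $D$ *regular* if (4) holds.

Put $\sigma(C)=\max_j\mathrm{dist}(c_j^*,C)$, so that $E^{\mathcal P^*}(C)\le n\sigma(C)^2$. Put $h_C=f_C-f_{C^*}$, and let $x_i'$ be independent copies of the $x_i$. We claim that there is $\Lambda=(\log n)^{O(1)}$, with $\Lambda\ge\phi\log n$, such that for every regular $D$ and every $C\in B^K$,

$$n_j\ge\frac n\Lambda,\qquad\Delta_{jl}\ge\frac1\Lambda,\qquad\sup_{[0,1]^d}|h_C|\le\Lambda\sigma(C),\qquad\sum_i\operatorname{Var}h_C(x_i')\ge\frac{n\sigma(C)^2}\Lambda. \tag{5}$$

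A slab of width $t$ has probability $O(\phi t)$. Hence $\bar E=\Omega(n/\phi^2)$ everywhere, and $OPT=\Omega(n/\phi^2)$. The first two bounds follow from Lemma A.1(b).

If $\sigma(C)<\min\Delta_{jl}/2$, Lemma A.1(c) gives $|h_C|=O(\sigma(C))$. Otherwise $|h_C|=O(1)$ is enough for the third bound.

For the last bound, let $j$ attain $\sigma(C)$, and let $V$ be the Voronoi cell of $c_j^*$. Deleting $c_j^*$ raises $\bar E$ by at least $OPT/H-2W$, and by at most $d\sum_i\Pr(x_i'\in V)$. So this sum of probabilities is at least $n/(\log n)^{O(1)}$.

At each point of $V$, the function $h_C$ equals one of $K$ affine functions whose gradients have norm at least $2\sigma(C)$. Thus

$$\Pr\bigl(x_i'\in V,\ |h_C(x_i')-\mathbb Eh_C(x_i')|<t\sigma(C)\bigr)=O(\phi t).$$

Taking $t$ to be a suitable inverse power of $\log n$ proves (5).

*Distant competitors.* Let $R=\Lambda^{11}/\sqrt n$, and fix $\sigma\in[R,\operatorname{diam}B]$. Put

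$$q=\sigma^2/\Lambda^{12},\qquad\delta=\sqrt{qn}\,\sigma/\Lambda^3=\sqrt n\,\sigma^2/\Lambda^9.$$

Note that $1/n\le q\le1$. Let $\mathcal A$ be the event that $D$ is regular and some $C\in B^K$ has $\sigma\le\sigma(C)\le2\sigma$ and $\mathrm{gap}(C)\le\delta$. On $\mathcal A$, choose such a $C$ measurably. Off $\mathcal A$, set $C=C^*$.

Form $D'$ by replacing each $x_i$ with $x_i'$, independently with probability $q$. Then $D'$ has the same law as $D$, and

$$\mathbb E[E^{D'}(C)\mid D]=(1-q)E^D(C)+q\bar E(C).$$

Therefore $\mathbb E[E^{D'}(C)-OPT(D')]\le\delta\Pr(\mathcal A)+2qW$. In the same way, $\mathbb E[E^{D'}(C^*)-OPT(D')]\le2qW$. Both quantities in brackets are nonnegative, so their difference $Y=\sum_{x\in D'}h_C(x)$ satisfies

$$\mathbb E|Y|\le\delta\Pr(\mathcal A)+4qW.$$

Given $D\in\mathcal A$, the variable $Y$ is a sum of independent terms bounded by $M=2\Lambda\sigma$. Its variance is $v\ge qn\sigma^2/\Lambda$. Any such sum has $\mathbb E|Y|=\Omega(v/\sqrt{v+M^2})$. To see this, apply Hölder's inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ to the difference $X$ of two independent copies of $Y$.

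Here the bound is $\Omega(\sqrt{qn}\,\sigma/\Lambda^2)$, which exceeds $2\delta$. Hence

$$\Pr(\mathcal A)\le4qW/\delta=4W/(\sqrt n\,\Lambda^3)\le\Lambda^{-2}.$$

Take a union bound over $\sigma=R,2R,4R,\dots$. With probability $1-O(1/\log n)$, the dataset is regular and

$$\mathrm{gap}(C)>\frac{\sqrt n\,\sigma(C)^2}{4\Lambda^9}\ge2\Lambda\sigma(C)\qquad\text{for all }C\in B^K\text{ with }\sigma(C)\ge R. \tag{6}$$

Call such a dataset *good*.

*Close competitors.* Let $\lambda=\Lambda^4R$. Call the cluster $P_j^*$ *flat* if there are a tuple $C$ with $\max_l\|c_l-c_l^*\|\le R$ and a coordinate $k$ such that $\mathrm{gap}(C)<(c_{jk}-c_{jk}^*)^2/\lambda$.

Fix $i$ and all the instances except $x_i$. Suppose that some position $x^\circ$ of $x_i$ gives a good dataset $D^\circ$, with optimum $C^\circ$. Let $C^x$ be the optimum when $x_i=x$. Measured in $D^\circ$, the optimality of $C^x$ for its own dataset gives

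$$\mathrm{gap}(C^x)\le h_{C^x}(x^\circ)-h_{C^x}(x)\le2\Lambda\sigma(C^x).$$

By (6), $\sigma(C^x)<R$. After relabeling, each centroid of $C^x$ is thus within $R$ of the corresponding centroid of $C^\circ$.

Let $\mathcal C$ be the set of tuples whose centroids are within $2R$ of those of $C^\circ$. It does not depend on $x$. It contains $C^x$ and every witness of flatness for the dataset with $x_i=x$.

Outside $O(1)$ slabs of width $O(\Lambda R)$, the point $x$ has the same label $j$ for all $C\in\mathcal C$. For such $x$, the error on $\mathcal C$ has the form

$$F_j(C)-2\langle x,c_j\rangle+\|x\|^2,$$

where $F_j$ does not depend on $x$. For each $j$ and $k$, apply Lemma A.2 with $u=c_{jk}$ and with $s$ equal to twice the $k$-th coordinate of $x$, keeping the other coordinates fixed. Integrating, we obtain

$$\Pr(D\text{ is good and }x_i\text{ lies in a flat cluster})=O\bigl(\phi(\Lambda R+R/\lambda)\bigr)=O(\Lambda^{-3}).$$

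A flat cluster of a good dataset has at least $n/\Lambda$ instances. By Markov's inequality, the probability that $D$ is good and has a flat cluster is $O(\Lambda^{-2})$.

Finally, suppose that $D$ is good and has no flat cluster. If $\sigma(C)<R$, Lemma A.1(c) gives $\mathrm{gap}(C)\ge\sigma(C)^2/(d\lambda)$. Together with (6), this yields $\kappa(D)\le d\Lambda^{15}\sqrt n$. ∎

*Proof of Theorem 3.* Round each coordinate to a multiple of $n^{-20}$ as it is read. Run Algorithm 1 with $b=2$ or $b=\lceil n^{\varepsilon/6}\rceil$, and stop if the memory budget is exceeded.

Suppose that (5) holds and $\kappa=\kappa(D)=\tilde O(\sqrt n)$. Let $\tilde D$ be the rounded dataset. Let $\tilde{\mathcal P}$ be its partition with the labels of $\mathcal P^*$, and let $\tilde V$ be the error of that partition about its centers of mass. We claim that

$$E^{\tilde{\mathcal P}}(C)\le4\kappa\,\bigl(E^{\tilde D}(C)-\tilde V\bigr)\quad\text{for all }C.$$

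By Lemma 1(a), every $x\in P_j^*$ is closer to $c_j^*$ than to $c_l^*$ by more than $2\theta\Delta_{jl}/n$. So if $\sigma(C)\le n^{-2}$, the tuple $C$ induces $\tilde{\mathcal P}$, and $E^{\tilde D}(C)-\tilde V=E^{\tilde{\mathcal P}}(C)$.

Otherwise $E^{\mathcal P^*}(C)\ge n^{-4}$ and $\mathrm{gap}(C)\ge n^{-5}$. Rounding changes the square root of each of the three errors in the claim by $O(n^{-19})$. As $OPT=O(n)$, each side of (1) changes by a factor of at most two. The claim follows.

Thus $\tilde{\mathcal P}$ is optimal for $\tilde D$, and $\kappa(\tilde D)\le4\kappa$. Theorem 1 gives the resource bounds. The output is within $O(n^{-20})$ of $C^*$, so it induces $\mathcal P^*$ by Lemma 1(c). ∎

### A.5 The lower bounds

Write $x=(u,y)\in\mathbb R^{d-1}\times\mathbb R$. For $v=(a,a_0)\in\mathbb R^{d}$, let $\ell_v(u)=\langle a,u\rangle+a_0$. When $d=1$, the variables $u$ and $a$ are absent. For a boundedly supported distribution $\mu$ with mean zero, put

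$$G_\mu(v)=\mathbb E_\mu|y-\ell_v(u)|,\qquad\Gamma(\mu)=\sup_v\frac{G_\mu(v)^2-a_0^2}{1+\|a\|^2}.$$

Then

$$\min_{c_1,c_2}\mathbb E_\mu\min_j\|x-c_j\|^2=\mathbb E_\mu\|x\|^2-\Gamma(\mu). \tag{7}$$

Indeed, write the centroids as $c\pm s\nu$, with $\|\nu\|=1$ and $s\ge0$, and put $t=\langle\nu,c\rangle$ and $h=\mathbb E|\langle\nu,x\rangle-t|$. Their error is $\mathbb E\|x\|^2+\|c\|^2+s^2-2sh$. For a given bisector, the minimum is $\mathbb E\|x\|^2-(h^2-t^2)$. Writing the bisector as $y=\ell_v(u)$ gives (7), with vertical bisectors covered by continuity.

We need a bounded density for which an open set of hyperplanes are all optimal bisectors. On the line, Student's distribution with two degrees of freedom makes every threshold a fixed point [22], but its variance is infinite. The next result gives a compactly supported analogue in every dimension.

**Lemma A.3.** Let $Q=[-\sqrt3,\sqrt3]^{d-1}$. There are a constant $y_0\in(0,1/10)$ and a bounded, compactly supported density $\mu_0$ with mean zero such that:

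- $\mu_0$ is bounded away from zero on $Q\times[-y_0,y_0]$;
- $G_{\mu_0}(v)\le\sqrt{1+\|v\|^2}$ for all $v$, with equality if $\|v\|\le y_0/(2\sqrt d)$.

*Proof.* Let $U$ be uniform on $Q$. For each $k\ge1$ we construct an even polynomial $q_k$ with

$$\mathbb E\bigl[q_k(U)\,\ell_v(U)^{2k}\bigr]=\|v\|^{2k}\quad\text{for all }v.$$

Comparing coefficients in $v$ prescribes each moment $\mathbb E[q_k(U)U^\alpha]$ with $|\alpha|\le2k$. The prescribed values lie in $[0,d^k]$ and vanish for odd $|\alpha|$. They determine a unique polynomial $q_k$ of degree at most $2k$, which is even. In particular, $q_1=1$.

Expand $q_k$ in orthonormal product Legendre polynomials. Their number, their suprema on $Q$ and the sums of their absolute coefficients are all $e^{O(k)}$. Hence $|q_k|\le e^{O(k)}$ on $Q$. Define

$$\Phi(u,y)=\sum_{k\ge1}\binom{1/2}{k}q_k(u)\,y^{2k},\qquad\omega=\tfrac12\,\partial_y^2\Phi=\tfrac12+O(y^2).$$

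For some constant $y_1\in(0,1/2)$, these series converge uniformly and $1/4\le\omega\le1$ on $Q\times[-y_1,y_1]$.

On $Q$ we have $|\ell_v|\le2\sqrt d\,\|v\|$. If $2\sqrt d\,\|v\|\le y_1$, Taylor's formula gives

$$\mathbb E\int_{-y_1}^{y_1}\bigl(|\ell_v(U)|-|y|\bigr)_+\,\omega(U,y)\,dy=\mathbb E\,\Phi(U,\ell_v(U))=\sqrt{1+\|v\|^2}-1. \tag{8}$$

Let $y_0$ be sufficiently small compared with $y_1$. On $Q\times[-y_0,y_0]$, set $\mu_0=\omega/\mathrm{vol}(Q)$. Spread the remaining mass uniformly over $\frac12Q\times\{y:||y|-z|\le y_0\}$, where $z=1+O(y_0)$ is chosen so that $\mathbb E|y|=1$. This density is even in $u$ and in $y$. So it has mean zero, and

$$G_{\mu_0}(v)=\mathbb E\max(|y|,|\ell_v|)=1+\mathbb E(|\ell_v|-|y|)_+.$$

By (8), the required equality holds when $2\sqrt d\,\|v\|\le y_0$, and the inequality holds when $2\sqrt d\,\|v\|\le y_1$. For larger $v$ we use

$$G_{\mu_0}(v)^2\le\mathbb Ey^2+\mathbb E\ell_v^2-\mathbb E\min(y^2,\ell_v^2).$$

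Here $\mathbb Ey^2=1+O(y_0)$. The covariance of $u$ is at most the identity, so $\mathbb E\ell_v^2\le\|v\|^2$. The last expectation is at least $\frac12\mathbb E\min(\frac14,\ell_v(U/2)^2)$. This quantity is positive and continuous on the sphere $2\sqrt d\,\|v\|=y_1$, and it is nondecreasing along rays. It is therefore bounded below by a positive constant independent of $y_0$. A small enough $y_0$ completes the proof. ∎

We now encode set disjointness among these optimal hyperplanes. Deciding with bounded error whether two players' subsets of an $N$-element set intersect requires $\Omega(N)$ bits of communication, even with public randomness [23].

*Proof of Theorem 4(a).* We begin with $K=2$.

*Local perturbations.* Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball of $\mathbb R^{d-1}$. Let $\psi$ be the $(d+1)$-st derivative of a nonzero smooth function supported in $[-1,1]$. Put

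$$k(v)=\int\chi(u)\,\psi(\ell_v(u))\,du,$$

which is just $\psi(a_0)$ if $d=1$.

The function $k$ is not identically zero, and it vanishes when $|a_0|>1+\|a\|$. Integrating by parts $d+1$ times in the direction of $a$ gives $|k(v)|=O((1+\|v\|)^{-d-1})$. Rescale $\psi$ so that $\max|k|=k(v^\circ)=1$ for some $v^\circ$.

For a large parameter $m$, define

$$\beta_v(u,y)=\chi(u)\,\psi''\bigl(m(y-\ell_v(u))\bigr).$$

For each $u$, its integrals against $1$, $y$ and $y^2$ vanish. Adding a multiple of $\beta_v$ to a density thus preserves the mass, the mean and $\mathbb E\|x\|^2$. Two integrations by parts in $y$ give

$$\int|y-\ell_{v'}(u)|\,\beta_v(u,y)\,du\,dy=2m^{-2}k\bigl(m(v'-v)\bigr). \tag{9}$$

Let $\mathcal V$ consist of the points of $(L/m)\mathbb Z^d$ of norm at most $y_0/(4\sqrt d)$. By the decay of $k$, we can fix a constant $L>2+2\|v^\circ\|$ with the following property. For every $v'$, the terms $|k(m(v'-v))|$, over all $v\in\mathcal V$ except one nearest to $v'$, sum to at most $1/20$. We have $|\mathcal V|=\Theta(m^d)$, and for $v\in\mathcal V$ the function $\beta_v$ is supported in $Q\times[-y_0,y_0]$.

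*The densities.* Choose public random signs $\xi_v$. For $S\subseteq\mathcal V$ and a small constant $c>0$, set

$$\mu_S=\mu_0+\epsilon m^2\sum_{v\in S}\xi_v\beta_v,\qquad\epsilon=c\,m^{-(d+3)/2}/\sqrt{\log m}.$$

At any point, only $O(m^{d-1})$ of the $\beta_v$ are nonzero. By Hoeffding's inequality on a net of size $m^{O(1)}$, the signed sum is uniformly $O(\sqrt{m^{d-1}\log m})$ with probability $1-o(1)$. In that case $\mu_S$ is a density bounded by a constant.

Let the players hold $S$ and $S'$, and put $\mu=(\mu_S+\mu_{S'})/2$. By (9),

$$G_\mu(v')-G_{\mu_0}(v')=\epsilon\sum_{v\in\mathcal V}\xi_v\bigl(1_S(v)+1_{S'}(v)\bigr)\,k\bigl(m(v'-v)\bigr).$$

If the sets are disjoint, this difference is at most $1.1\epsilon$ in absolute value. It vanishes unless $v'=(a,a_0)$ has $|a_0|\le\|a\|+y_0$. For such $v'$ we have $\sqrt{1+\|v'\|^2}\le(1+y_0)(1+\|a\|^2)$. For large $m$, Lemma A.3 gives

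$$\Gamma(\mu)\le1+2.2(1+y_0)\epsilon+1.21\epsilon^2\le1+2.5\epsilon.$$

Suppose instead that $v\in S\cap S'$ and $\xi_v=1$. At $v'=v+v^\circ/m$ the difference is at least $1.9\epsilon$, and equality holds in Lemma A.3. Hence

$$\Gamma(\mu)\ge1+3.8\epsilon/(1+y_0^2)\ge1+3.5\epsilon.$$

*The protocol.* The first player draws the first half of the stream from $\mu_S$. The second draws the rest from $\mu_{S'}$. After a fixed translation and scaling, the dataset is $\phi$-smoothed for a constant $\phi$. By (4) and (7), in the original coordinates,

$$OPT/n=\mathbb E_{\mu_0}\|x\|^2-\Gamma(\mu)+O\bigl(\sqrt{\log n/n}\bigr)$$

with probability $1-o(1)$. Take $m=c'(n/\log^2n)^{1/(d+3)}$, with $c'$ small enough that the last term is a small fraction of $\epsilon$.

The players simulate the algorithm by exchanging its state, including the final one. This costs $O(ps)$ bits. With $O(\log n)$ further bits they exchange the counts, sums and sums of squared norms of the output clusters, and so obtain the error of the output partition to within $1$. They report an intersection if this error is below $n(\mathbb E_{\mu_0}\|x\|^2-1-3\epsilon)$.

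No partition has error below $OPT$. So for disjoint sets they report an intersection with probability $o(1)$. For intersecting sets they do so with probability at least $\frac12\cdot\frac23-o(1)$. A constant number of repetitions solves disjointness, and hence $ps=\Omega(m^d)$.

*More clusters.* For $K>2$, add $K-2$ components that are uniform on balls of radius $1/10$. Place all components at a large constant distance from each other, and give each a fraction $1/(K-1)$ of the instances. Rounding these counts changes the errors by $O(1)$.

An optimum of the expected error has a centroid within distance $O(1)$ of every component, so no centroid serves two of them. The one spare centroid saves at least $1-O(\epsilon)$ per instance on $\mu$, and at most $1/100$ per instance on a ball. It is therefore used on $\mu$. The two cases are now separated by $\epsilon/(K-1)$ per instance, and the same protocol applies with the threshold adjusted. ∎

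*Proof of Theorem 4(b).* For $d=1$, the functions $\beta_v$ have disjoint supports. We can therefore take $\epsilon=cm^{-2}$ and keep the densities bounded away from zero on $[-y_0,y_0]$.

Instead of sampling, each player divides their density into $n/2$ intervals of equal mass and contributes the centers of mass. The mean remains zero. By Jensen's inequality, $G$ does not increase anywhere. At the point $v'$ used above, only the interval containing $v'$ matters for each player. It has mass and length $O(1/n)$, so $G(v')$ decreases by $O(n^{-2})$.

Take $m=c'n$ with $c'$ small. The two cases then give $\Gamma\le1+2.5\epsilon$ and $\Gamma\ge1+3\epsilon$. Rounding to a sufficient number $O(\log n)$ of bits preserves a gap of order $\epsilon$. The players can compute $\sum x_i^2$ and the error of the output partition with $O(\log n)$ bits, so by (7) they distinguish the two cases as before. Hence $ps=\Omega(n)$. ∎
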